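# Sharp Rates for Kernel Max-Sliced Wasserstein Distances Beyond $n^{-1/(2p)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel max-sliced (KMS) Wasserstein distance compares two distributions through their most discriminative projection in the unit ball of a reproducing kernel Hilbert space. Wang, Boedihardjo and Xie showed that its sampling error is $\mathcal O(n^{-1/(2p)})$ for every bounded kernel. We prove a finite-sample bound that contains this guarantee and adapts to how well the distribution is connected. If independent points can be joined by suitably distributed curves of smoothness $s$ in feature space, then the $p$-th power of the error is $\mathcal O(n^{-(ps+1)/(2s+2)})$ for $p<2+1/s$ and $\mathcal O(\log n/n)$ for $p>2+1/s$. Both rates are dimension-free and optimal up to constants. For $p=2$ and up to logarithms, the known rate $n^{-1/4}$ improves to $n^{-1/3}$ under the projection Poincaré inequality. It improves to $n^{-1/2}$ for Gaussian data and the Gaussian kernel with median bandwidth, uniformly in the dimension. These two exponents are also optimal.

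## 1. Introduction

Optimal transport compares distributions in a way that respects the geometry of the data, but its sampling error deteriorates quickly with the dimension [9]. The max-sliced (MS) Wasserstein distance [7] avoids this by transporting only a one-dimensional linear projection. The kernel max-sliced (KMS) Wasserstein distance [21] allows nonlinear projections, taken from the unit ball of a reproducing kernel Hilbert space (RKHS).

The best general guarantee for this distance is due to Wang, Boedihardjo and Xie [20, Theorem 3.2], building on [5]. If the kernel is bounded by $A^2$, then with probability at least $1-\alpha$ the empirical distribution of $n$ samples satisfies
$$\mathcal{KMS}_p(\widehat\mu_n,\mu)^p\le C_pA^p\sqrt{\log(2/\alpha)/n}.\tag{1}$$
A distribution with two atoms attains this rate, so any better rate must depend on $\mu$. In that example the error comes from moving mass across a gap in the support. It is therefore natural to ask whether distributions without gaps also incur the rate $n^{-1/4}$ when $p=2$, the case used in computation.

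We answer this question with the following results.

- We give a bound that applies to every $\mu$ and every bounded kernel (Theorem 3.2). It replaces the factor $A^p$ in (1) by $A\eta^{p-1}$, where $\eta\le A$ measures the gaps of $\mu$. It adds a term that decays polynomially faster than $n^{-1/2}$ for each $p>1$. Taking $\eta=A$ recovers (1).
- We prove lower bounds that match both terms up to constants, apart from a logarithm at one value of $p$ (Theorem 3.3). For compact supports, continuous universal kernels and $p>1$, the rate in (1) is attained exactly when the support is disconnected (Corollary 3.4).
- Under the projection Poincaré inequality assumed in [21], the optimal rate for $p=2$ is $n^{-1/3}$ up to logarithms (Theorem 3.6).
- For the Gaussian kernel and Gaussian data, the rate is $n^{-1/\max(p,2)}$ up to logarithms (Corollary 4.1). For $p\ge2$ this is the square of the rate given by (1).

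### Literature Review

Lin et al. [14] and Wang, Gao and Xie [21] studied projected distances under Poincaré inequalities. For scalar projections, the leading term in [21] is $n^{-1/(2p)}$. Boedihardjo [5] obtained a dimension-free bound for $p=1$ without regularity assumptions, and we use it as an input. Han, Rush and Wiesel [10] treated unbounded distributions on an RKHS, with rates no faster than (1). Bartl and Mendelson [2] recently obtained nearly sharp bounds for general function classes when $p=1$.

Faster rates are known when the shape of the projected distributions is controlled. Bobkov and Ledoux [4] analyzed the effect of gaps and isoperimetry for a single distribution on the line. Nietert et al. [16] and Bartl and Mendelson [1] treated linear projections of log-concave measures, which are again log-concave. Nonlinear projections lose this property, and their densities can be unbounded.

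Our argument borrows several ideas. Joining random pairs by curves is the canonical path method [8, 19], and our curve for Gaussian data is the Maurey–Pisier rotation [17]. Absorbing a variance into a negative term is the principle behind offset processes [13]. Nets that may fail on a small fraction of the data appear in margin bounds [12]. To our knowledge, the rounding along curves in Lemma B.7 and the resulting rates are new. Appendix A summarizes the comparison.

## 2. Background

Let $K$ be a measurable kernel on $\mathcal B\subseteq\mathbb R^d$ with separable RKHS $\mathcal H$ and feature map $\Phi(x)=K(x,\cdot)$. We view $f\in\mathcal H$ both as a function on $\mathcal B$ and as the functional $\langle f,\cdot\rangle$ on $\mathcal H$. We write $W_p$ for the $p$-Wasserstein distance on $\mathbb R$.

**Definition 2.1 (MS and KMS Wasserstein Distances).** For $p\in[1,\infty)$, distributions $P,Q$ on $\mathcal H$, and distributions $\mu,\nu$ on $\mathcal B$, let
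$$\mathcal{MS}_p(P,Q)=\sup_{\|f\|\le1}W_p(f_\#P,f_\#Q),\qquad \mathcal{KMS}_p(\mu,\nu)=\mathcal{MS}_p(\Phi_\#\mu,\Phi_\#\nu).$$

Fix $A>0$. A *curve* is a continuous map $\phi:[0,1]\to\mathcal H$ with $\sup_t\|\phi(t)\|\le A$.

**Definition 2.2 (Smooth Curve).** Let $\Lambda\ge1$, $0<s<\infty$ and $N=\lceil s\rceil-1$. A curve is $(s,\Lambda)$-smooth if it has $N$ derivatives and
$$\|\phi^{(N)}(t)-\phi^{(N)}(t')\|\le A\Lambda^s|t-t'|^{s-N}\quad\text{for all }t,t'.$$
It is $(\infty,\Lambda)$-smooth if $\sup_t\|\phi^{(j)}(t)\|\le A\,j!\,\Lambda^j$ for all $j\ge1$.

**Definition 2.3 (Bridge).** Let $\eta\in[0,A]$ and $\kappa\ge1$. An $(\eta,\kappa)$-bridge for $\mu$ consists of random points $X,X'$, a random curve $\phi$, and random times $\tau,\tau'\in[0,1]$ such that:

(I) $X$ and $X'$ are independent with law $\mu$;

(II) $\|\Phi(X)-\phi(\tau)\|\le\eta$ and $\|\Phi(X')-\phi(\tau')\|\le\eta$;

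(III) given $\phi$, the average of the laws of $\tau$ and $\tau'$ has a density with values in $[1/\kappa,\kappa]$.

We write $\mu\in\mathcal P(s,\Lambda,\kappa,\eta)$ if there is such a bridge whose curve is almost surely $(s,\Lambda)$-smooth. We write $\mu\in\mathcal P_\infty(\Lambda,\kappa)$ if there is a $(0,\kappa)$-bridge whose curve is $(\infty,V)$-smooth, where $V=V(\phi)\ge1$ satisfies $\mathbb E\exp(V^2/\Lambda^2)\le e$.

**Example 2.4.** Let $\mu=\mathcal N(m,\Sigma)$. Take independent $Z,Z'\sim\mathcal N(0,\Sigma)$ and an independent uniform $\tau$, and put
$$\omega(t)=m+Z\cos2\pi t+Z'\sin2\pi t,\qquad \tau'=\tau+\tfrac14 \bmod 1.$$
By rotation invariance, $X=\omega(\tau)$ and $X'=\omega(\tau')$ are independent with law $\mu$. For a continuous kernel bounded by $A^2$, the curve $\phi=\Phi\circ\omega$ gives a $(0,1)$-bridge in every dimension.

**Remark 2.5 (Change of Density).** Suppose $w=\mathrm d\widetilde\mu/\mathrm d\mu$ takes values in $[1/b,b]$. Reweighting an $(\eta,\kappa)$-bridge for $\mu$ by $w(X)w(X')$ gives an $(\eta,b^4\kappa)$-bridge for $\widetilde\mu$. For the class $\mathcal P_\infty$, Jensen's inequality shows that $\Lambda$ grows by a factor of at most $\sqrt{1+2\log b}$. The density need not be smooth.

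**Notations.** Constants $c,C>0$ may change between lines, and subscripts show their dependence on parameters. We set $0^0=1$, $a_+=\max(a,0)$ and $\operatorname{osc}_Ju=\max_Ju-\min_Ju$. Lebesgue measure on the line is denoted by $|\cdot|$, and $Ph=\int h\,\mathrm dP$. We use the norm $\|Z\|_{\psi_1}=\inf\{c>0:\mathbb Ee^{|Z|/c}\le2\}$.

## 3. Statistical Guarantees

Let $\widehat\mu_n$ and $\widehat\nu_n$ be the empirical distributions of $n$ i.i.d. samples from $\mu$ and $\nu$. We keep the assumption of [20].

**Assumption 3.1.** $K(x,x)\le A^2$ for all $x\in\mathcal B$.

For $x\ge1$, define
$$r_{p,s}(x)=\begin{cases}x^{-\frac{ps+1}{2s+2}},&p<2+1/s,\\ x^{-1}\log^2(ex),&p=2+1/s,\\ x^{-1}\log(ex),&p>2+1/s.\end{cases}$$
Put $\bar n=n/\log(2e/\alpha)$. Our critical value is
$$\Delta(n,\alpha)=2\Big(C_p\frac{A\eta^{p-1}}{\sqrt{\bar n}}+C_{p,s,\Lambda,\kappa}\,A^p\,r_{p,s}(\bar n)\Big)^{1/p},$$
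with sufficiently large constants that depend only on their subscripts.

**Theorem 3.2 (Finite-Sample Guarantees).** Fix $p\in[1,\infty)$, $s\in(0,\infty)$ and $\alpha\in(0,1)$ with $\bar n\ge1$. Suppose Assumption 3.1 holds and $\mu,\nu\in\mathcal P(s,\Lambda,\kappa,\eta)$.

(I) (One-Sample Guarantee) With probability at least $1-\alpha/2$,
$$\mathcal{KMS}_p(\widehat\mu_n,\mu)\le\tfrac12\Delta(n,\alpha).$$

(II) (Two-Sample Guarantee) With probability at least $1-\alpha$,
$$\big|\mathcal{KMS}_p(\widehat\mu_n,\widehat\nu_n)-\mathcal{KMS}_p(\mu,\nu)\big|\le\Delta(n,\alpha).$$

The proof is in Appendix B. Every $\mu$ belongs to $\mathcal P(1,1,1,A)$, as one sees by taking $\phi\equiv0$ and uniform times. Thus the theorem contains (1), up to a constant depending on $p$. When $\eta=0$ and $p=2$, it gives the rate $n^{-(2s+1)/(4s+4)}$, which ranges from $n^{-1/4}$ to $n^{-1/2}$ as $s$ increases.

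**Theorem 3.3 (Lower Bound).** Fix $p\in[1,\infty)$ and $s\in(0,\infty)$. There are constants $\Lambda_s$, $c_{p,s}>0$ and $n_{p,s}$ with the following property. For every $n\ge n_{p,s}$ and $\eta\in[0,1]$, there is a distribution $\mu\in\mathcal P(s,\Lambda_s,1,\eta)$, for the dot product kernel on a Euclidean unit ball with $A=1$, such that with probability at least $1/2$,
$$\mathcal{KMS}_p(\widehat\mu_n,\mu)^p\ge c_{p,s}\Big(\frac{\eta^{p-1}}{\sqrt n}+n^{-\frac{ps+1}{2s+2}}+\frac{\log n}{n}\Big).$$

The proof is in Appendix C. At a fixed confidence level, Theorem 3.2(I) therefore has the optimal dependence on both $n$ and $\eta$ whenever $p\ne2+1/s$. The parameter $\eta$ also lets us identify the distributions that attain (1).

**Corollary 3.4 (Role of Connectedness).** Suppose Assumption 3.1 holds, $K$ is continuous, $\mu$ has compact support $S\subseteq\mathcal B$, and $p>1$.

(I) If $S$ is connected, then $n^{1/(2p)}\,\mathbb E\,\mathcal{KMS}_p(\widehat\mu_n,\mu)\to0$.

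(II) If $S$ is disconnected and $\mathcal H$ is dense in $C(S)$, then this sequence has a positive limit inferior.

For analytic curves the exponent reaches its limiting value.

**Theorem 3.5 (Analytic Bridges).** Suppose Assumption 3.1 holds and $\mu\in\mathcal P_\infty(\Lambda,\kappa)$. With probability at least $1-\alpha$,
$$\mathcal{KMS}_p(\widehat\mu_n,\mu)^p\le C_p\,\kappa^2\Lambda^2A^p\,\frac{\log^8(2en/\alpha)}{n^{\min(p,2)/2}}.$$

The exponent for $s=1/2$ also holds without a bridge, under the projection Poincaré inequality of [21]. For some $\Lambda\ge1$, this inequality requires
$$\operatorname{Var}_\mu(g\circ f)\le\Lambda^2A^2\,\mathbb E_\mu[g'(f)^2]\quad\text{for all }\|f\|\le1\text{ and all smooth }g:\mathbb R\to\mathbb R.\tag{2}$$

**Theorem 3.6 (Projection Poincaré Inequality).** Suppose Assumption 3.1 and (2) hold, and $\bar n\ge1$. With probability at least $1-\alpha$,
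$$\mathcal{KMS}_p(\widehat\mu_n,\mu)^p\le C_p\Lambda^2A^p\log(e\bar n)\,r_{p,1/2}(\bar n).$$
This is optimal up to logarithms: for $s=1/2$ and $\eta=0$, the distribution in Theorem 3.3 can be chosen to satisfy (2) with a universal $\Lambda$.

Both theorems are proved in Appendix D. Their two-sample versions follow from the triangle inequality.

**Remark 3.7 (Two-Sample Testing).** Consider the test that rejects $H_0:\mu=\nu$ when $\mathcal{KMS}_p(\widehat\mu_n,\widehat\nu_n)>\Delta(n,\alpha)$. On $\mathcal P(s,\Lambda,\kappa,\eta)$, Theorem 3.2(II) bounds its type-I risk by $\alpha$. It also gives power at least $1-\alpha$ once $\mathcal{KMS}_p(\mu,\nu)>2\Delta(n,\alpha)$.

## 4. Guarantees for Standard Kernels

We now specialize to common kernels, beginning with $K(x,y)=\exp(-\|x-y\|^2/(2\sigma^2))$. The proofs are in Appendix E.

**Corollary 4.1 (Gaussian Kernel).** Let $\mu$ have covariance $\Sigma\succ0$ with $\operatorname{Trace}(\Sigma)\le R^2\sigma^2$, where $R\ge1$.

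(I) If $\mu$ is Gaussian, then $\mu\in\mathcal P_\infty(CR,1)$. In particular, with probability at least $1-\alpha$,
$$\mathcal{KMS}_2(\widehat\mu_n,\mu)\le CR\,\frac{\log^4(2en/\alpha)}{\sqrt n}.$$

(II) For each fixed Gaussian $\mu$ and all large $n$,
$$\mathbb E\,\mathcal{KMS}_p(\widehat\mu_n,\mu)\ge c_{\mu,\sigma,p}\max\{n^{-1/2},\ n^{-1/p}/\log n\}.$$

(III) If $\mu$ is log-concave, then (2) holds with $\Lambda=CR$.

The constants in (I) and (III) are universal. If $\mu$ is log-concave and $\sigma$ is the population median of $\|X-X'\|$, then Borell's lemma [6] allows a universal $R$. The upper bounds are then independent of the dimension.

**Corollary 4.2 (Convex Supports).** Let $\mu$ be supported on a convex body in $\mathbb R^d$, with a density bounded above and away from zero on it.

(I) For the Gaussian kernel, $\mu\in\mathcal P_\infty(\Lambda,\kappa)$ for some $\Lambda,\kappa$.

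(II) For a Matérn kernel of non-integer order $s$, $\mu\in\mathcal P(s,\Lambda,\kappa,0)$ for some $\Lambda,\kappa$.

For $p=2$, the Matérn orders $1/2$ (the Laplace kernel), $3/2$ and $5/2$ thus give the upper bounds $n^{-1/3}$, $n^{-2/5}$ and $n^{-3/7}$. Here the constants may depend on $d$, but the exponents do not.

## 5. Concluding Remarks

The rate $n^{-1/(2p)}$ is one endpoint of a family of optimal dimension-free rates, indexed by how smoothly the distribution is connected in feature space. A factor $\log n$ separates our bounds at $p=2+1/s$, and we have not optimized the logarithms in Theorems 3.5 and 3.6. Theorem 3.3 concerns the whole class $\mathcal P(s,\Lambda,\kappa,\eta)$, so a particular Matérn kernel in a fixed dimension may converge faster than Corollary 4.2 guarantees.

## Appendix A. Comparison with Earlier Guarantees

The table lists bounds on $\mathcal{KMS}_2(\widehat\mu_n,\mu)$. In each row, [20] gives $\mathcal O(n^{-1/4})$. The notation $\widetilde{\mathcal O}$ omits powers of $\log n$.

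| Setting | This paper | Optimality |
|---|---|---|
| Arbitrary $\mu$ | $\mathcal O(n^{-1/4})$ | up to constants |
| Continuous kernel, compact connected support | $o(n^{-1/4})$ | connectedness is necessary for universal kernels |
| Projection Poincaré inequality | $\widetilde{\mathcal O}(n^{-1/3})$ | up to logarithms |
| Bridge of smoothness $s$, $\eta=0$ | $\mathcal O(n^{-(2s+1)/(4s+4)})$ | up to constants |
| Gaussian kernel, Gaussian data | $\widetilde{\mathcal O}(n^{-1/2})$ | up to logarithms |

## Appendix B. Proof of Theorem 3.2 and Corollary 3.4

By rescaling, we take $A=1$ from now on. Let $\mathbb B$ be the closed unit ball of $\mathcal H$. We use two known results.

**Theorem B.1 ([5, Corollary 2.8]).** If $\widehat P_n$ is the empirical distribution of $n$ i.i.d. samples from a distribution $P$ on $\mathbb B$, then $\mathbb E\,\mathcal{MS}_1(\widehat P_n,P)\le C/\sqrt n$.

Changing one sample changes this distance by at most $2/n$. The bounded differences inequality therefore gives
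$$\|\mathcal{MS}_1(\widehat P_n,P)\|_{\psi_1}\le C/\sqrt n.\tag{3}$$

**Theorem B.2 (Dual Sudakov Inequality of Pajor and Tomczak-Jaegermann; see [15, Section 3.3]).** Let $\|\cdot\|_*$ be a seminorm on a finite-dimensional Euclidean space, and let $G$ be standard Gaussian. For each $\rho>0$, the Euclidean unit ball contains a $\rho$-net for $\|\cdot\|_*$ of log-cardinality at most $C(\mathbb E\|G\|_*/\rho)^2$.

### B.1. Reduction to a finite process

For distributions $P,Q$ on $\mathbb B$, let $P_f^{-1},Q_f^{-1}$ be the quantile functions of $f_\#P,f_\#Q$. Recall that $W_p(f_\#P,f_\#Q)$ is their $L^p$ distance. Define
$$T_\gamma(P,Q)=\sup_{f\in\mathbb B}\int_0^1\big(P_f^{-1}-Q_f^{-1}-\gamma\big)_+=\sup_{f\in\mathbb B}\int_{\mathbb R}\big(P(f>t+\gamma)-Q(f>t)\big)_+\,\mathrm dt.$$
The two integrals agree by Fubini's theorem. Replacing $f$ by $-f$ shows that $T_\gamma$ is symmetric. Also, $T_\gamma=0$ for $\gamma\ge2$, and
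$$T_{2\gamma}(P,P')\le T_\gamma(P,Q)+T_\gamma(P',Q).$$

**Lemma B.3.** For every $\rho>0$,
$$\mathcal{MS}_p(P,Q)^p\le(2\rho)^{p-1}\mathcal{MS}_1(P,Q)+4^p\sum_{j\ge0}(2^j\rho)^{p-1}T_{2^j\rho}(P,Q).$$

*Proof.* If $0\le a\le2\rho$, then $a^p\le(2\rho)^{p-1}a$. If $2^{j+1}\rho<a\le2^{j+2}\rho$, then $a^p\le2(2^{j+2}\rho)^{p-1}(a-2^j\rho)$. Apply these bounds to the positive and negative parts of $P_f^{-1}-Q_f^{-1}$, and integrate. $\square$

Fix $\gamma\in(0,1]$. For $E\subseteq\{j\in\mathbb Z:|j|\gamma\le1\}$, put
$$g_E(y)=\gamma\,\#\{j\in E:j\gamma<y\},\qquad I_E=\bigcup_{j\in E}\big((j-1)\gamma,j\gamma\big].$$
Then $0\le g_E\le3$ and $|g_E(y)-g_E(y')|\le|y-y'|+\gamma$.

**Lemma B.4 (Discretization).** Let $\mathcal N\subseteq\mathbb B$ be a finite $\gamma$-net of $\mathbb B$ for the supremum seminorm on the supports of $P$ and $Q$. Then
$$T_{4\gamma}(P,Q)\le\max_{f\in\mathcal N,\,E}\big\{(P-Q)(g_E\circ f)-\gamma\,Q(f\in I_E)\big\}.$$

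*Proof.* Passing to the net moves each quantile by at most $\gamma$. It therefore suffices to bound the integral defining $T_{2\gamma}$ for $f\in\mathcal N$. For $t\in[(j-2)\gamma,(j-1)\gamma)$,
$$P(f>t+2\gamma)-Q(f>t)\le(P-Q)(f>j\gamma)-Q\big((j-1)\gamma<f\le j\gamma\big).$$
The right side is nonpositive when $|j|\gamma>1$. Let $E$ be the set of $j$ for which it is positive, and integrate over $t$. $\square$

**Lemma B.5 (Nets).** Suppose $\mathcal H$ is finite-dimensional. Given nonempty sets $\mathcal Y_1,\dots,\mathcal Y_n\subseteq\mathbb B$ and $k\ge2$, define
$$|f|_i=\sup_{y\in\mathcal Y_i}|f(y)|,\qquad\|f\|_{(k)}=\Big(\frac1n\sum_i|f|_i^k\Big)^{1/k}.$$
If $\mathbb E|G|_i\le D$ for all $i$, then $\mathbb B$ contains a $\rho$-net for $\|\cdot\|_{(k)}$ of log-cardinality at most $C(D^2+k)/\rho^2$. If $k\ge\log n$, then $\max_i|f|_i\le e\|f\|_{(k)}$.

*Proof.* Each $|\cdot|_i$ is 1-Lipschitz, so Gaussian concentration gives $(\mathbb E|G|_i^k)^{1/k}\le D+C\sqrt k$. Hence $\mathbb E\|G\|_{(k)}\le D+C\sqrt k$, and Theorem B.2 applies. The last claim follows from $n^{1/k}\le e$. $\square$

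### B.2. Approximation along one curve

Put $\epsilon_l=2^l\gamma$ for $l\ge0$, and let $L$ be the integer with $1/2<\epsilon_L\le1$. For $0\le l\le L$, define
$$B_l=\begin{cases}C_s\Lambda\,\gamma^{-1/s}\,2^{-l/\max(s,1)},&s<\infty,\\ C\Lambda\log^2(e/\gamma),&s=\infty,\end{cases}$$
with sufficiently large constants. Since $2^l\gamma\le1$, we have $B_l\ge1$. In the next two lemmas, $u=f\circ\phi$, where $f\in\mathbb B$ and $\phi$ is $(s,\Lambda)$-smooth.

**Lemma B.6 (Crossing Time).** Let $J\subseteq[0,1]$ be a closed interval with $\operatorname{osc}_Ju\le10\epsilon_l$. If $t,t'\in J$ and $|u(t)-u(t')|=\gamma$, then $|t-t'|\ge2^{-l}|J|/B_l$.

*Proof.* For $s\le1$, Hölder continuity gives $|t-t'|\ge\gamma^{1/s}/\Lambda$, which suffices.

For $s>1$, fix a point of $J$ and choose a subinterval $J'\subseteq J$ containing it, together with a degree $N$:

- If $s<\infty$, take $|J'|=|J|\epsilon_l^{1/s}/\Lambda$ and $N=\lceil s\rceil-1$.
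- If $s=\infty$, take $|J'|=|J|/(e\Lambda)$ and $N=\lceil\log(e/\gamma)\rceil$.

On $J'$, the degree-$N$ Taylor polynomial of $u$ at that point has error at most $(\Lambda|J'|)^s$ in the first case and $(\Lambda|J'|)^{N+1}$ in the second. Both are at most $\epsilon_l$. The polynomial therefore has oscillation at most $12\epsilon_l$ on $J'$, and its derivative agrees with $u'$ at the chosen point. Markov's inequality for polynomials gives
$$\sup_J|u'|\le12N^2\epsilon_l/|J'|\le B_l\epsilon_l/|J|.\tag{4}$$
The claim follows from the mean value theorem. $\square$

The next lemma is the main step. From an approximation $v$ of $u$, we choose values near $v$ that $u$ itself must visit. The error in $g_E(u)$ can then be charged to the time that $u$ spends in $I_E$, without any upper bound on the density of $u$.

**Lemma B.7 (Rounding).** Let $0\le l\le L$. To each continuous $v:[0,1]\to[-1,1]$ one can assign a step function $[v]_l$ with values in $\epsilon_l\mathbb Z$, depending only on $v$ and $\epsilon_l$, such that:

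(I) $\|[v]_l-v\|_\infty\le8\epsilon_l$, and $[v]_L$ is constant;

(II) if $\|u-v\|_\infty\le\epsilon_l$, then for every $E$,
$$\inf_{c\in\mathbb R}\int_0^1\big(g_E(u)-g_E([v]_l)-c\big)^2\le22\,B_l\,\epsilon_l^2\,\big|\{u\in I_E\}\big|.$$

*Proof.* Write $\epsilon=\epsilon_l$. If $\operatorname{osc}_{[0,1]}v<4\epsilon$, use the single interval $J=[0,1]$ and let $[v]_l$ be a point of $\epsilon\mathbb Z$ nearest to $v(0)$. This case always occurs when $l=L$.

Otherwise, partition $[0,1]$ into finitely many intervals $J$ with $4\epsilon\le\operatorname{osc}_Jv\le8\epsilon$. To do so, end an interval whenever its oscillation reaches $4\epsilon$, and merge the remainder into the last interval. On each $J$, let $[v]_l$ be the smallest point of
$$\epsilon\mathbb Z\cap[\min\nolimits_Jv+2\epsilon,\ \max\nolimits_Jv-\epsilon].$$
This set is nonempty because the interval has length at least $\epsilon$. Part (I) follows.

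For (II), fix $J$ and write $u(J)=[a,b]$, so that $b-a\le10\epsilon$. In the first case put $y=a+\gamma$. This is allowed because $[v]_l$ is constant and $c$ is free. In the second case let $y$ be the value of $[v]_l$ on $J$, and take $c=0$. In both cases,
$$a+\gamma\le y\le\max(b,a+\gamma).$$

Let $n_J$ be the number of $j\in E$ with $[(j-1)\gamma,j\gamma]\subseteq[a,b]$. For $t\in J$, the quantity $|g_E(u(t))-g_E(y)|/\gamma$ counts the $j\in E$ with
$$\min(u(t),y)\le j\gamma<\max(u(t),y).$$
Any such $j$ with $j\gamma\ge a+\gamma$ is counted by $n_J$. At most one other $j$ can occur. It satisfies $a\le j\gamma<a+\gamma\le y$, which forces $(j-1)\gamma<u(t)\le j\gamma$. Hence
$$|g_E(u(t))-g_E(y)|\le\gamma n_J+\gamma\mathbf 1\{u(t)\in I_E\}.$$

Let $m_J=|\{t\in J:u(t)\in I_E\}|$. For each cell counted by $n_J$, continuity gives an open subinterval of $J$ on which $u$ stays inside the cell and passes from one endpoint to the other. These subintervals are disjoint, so Lemma B.6 gives $m_J\ge n_J2^{-l}|J|/B_l$. Since $n_J\le10\cdot2^l$,
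$$\int_J\big(g_E(u)-g_E(y)\big)^2\le2\gamma^2n_J^2|J|+2\gamma^2m_J\le22B_l\epsilon^2m_J.$$
Summing over $J$ proves (II). $\square$

### B.3. Sampling from fixed curves

**Proposition B.8.** Let $s\in(0,\infty]$, and let $\phi_1,\dots,\phi_n$ be deterministic $(s,\Lambda)$-smooth curves. Let $\tau_1,\dots,\tau_n$ be independent, with densities on $[0,1]$ taking values in $[1/\kappa,\kappa]$. Put $P=\frac1n\sum_i\delta_{\phi_i(\tau_i)}$, $Q=\mathbb EP$ and $D=\sqrt{\log(e\Lambda)}$. For all $\gamma\in(0,1]$ and $k\ge2$,
$$\|T_{4\gamma}(P,Q)\|_{\psi_1}\le C_s\frac{\kappa^2D^2}{n\gamma}\Big[\log n+\Big(\sum_{l=0}^L\sqrt{(k+l)B_l}\Big)^2\Big]+C_s\frac{De^{-k/5}}{\sqrt n}.$$

*Proof.* Constants in this proof may depend on $s$. Restricting $f$ to a subspace amounts to projecting the curves, which preserves smoothness. By monotone convergence, we may assume that $\mathcal H$ is finite-dimensional.

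**Step 1: Nets.** We apply Lemma B.5 with $\mathcal Y_i=\phi_i([0,1])$. For $s\le1$ the curves are Hölder continuous. For $s>1$ they are $C\Lambda$-Lipschitz, by (4) with $\gamma=1$, $l=0$ and $J=[0,1]$. Thus $\mathcal Y_i$ is covered by $C\Lambda\rho^{-\max(1,1/s)}$ balls of radius $\rho\le2$. Dudley's entropy bound [15, Chapter 11] gives $\mathbb E|G|_i\le CD$.

Let $M\ge1$ be the least integer with $2^Mk\ge\log n$. We use the levels $-M\le l\le L$, with
$$k_l=k+l\quad(l\ge0),\qquad k_l=2^{-l}k,\quad\epsilon_l=\gamma,\quad B_l=1\quad(l<0).$$
Note that $k_l\ge k+|l|$ and $k_l/2\le k_{l+1}\le2k_l$. Choose an $\epsilon_l/(2e)$-net $\mathcal N_l\subseteq\mathbb B$ for $\|\cdot\|_{(k_l)}$, of log-cardinality at most $CD^2k_l/\epsilon_l^2$. Since $k_{-M}\ge\log n$, Lemma B.4 applies to $\mathcal N_{-M}$.

Fix $f\in\mathcal N_{-M}$ and $E$. Let $f_l\in\mathcal N_l$ be nearest to $f$, with $f_{-M}=f$. Call $i$ *good at level $l$* if $|f-f_l|_i\le\epsilon_l/2$, and *bad* otherwise. Then
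$$\frac1n\sum_{i\text{ bad at }l}|f-f_l|_i^2\le(\epsilon_l/2)^{2-k_l}\|f-f_l\|_{(k_l)}^{k_l}\le\epsilon_l^2e^{-k_l}.\tag{5}$$

**Step 2: Approximations.** Define functions on $[0,1]$ by
$$h_{l,i}=\begin{cases}g_E(f\circ\phi_i),&l=-M,\\ g_E(f_l\circ\phi_i+\gamma/2),&-M<l<0,\\ g_E([f_l\circ\phi_i]_l),&0\le l\le L.\end{cases}$$
Put $R_{l,i}=h_{-M,i}-h_{l,i}$ and $m_i=\mathbb P\{f(\phi_i(\tau_i))\in I_E\}$. Then $m:=\frac1n\sum_im_i=Q(f\in I_E)$. For every $i$, Lemma B.7(I) gives
$$\|R_{l,i}\|_\infty\le|f-f_l|_i+9\epsilon_l.\tag{6}$$
If $i$ is good at level $l$, then also
$$\operatorname{Var}R_{l,i}(\tau_i)\le22\kappa^2B_l\epsilon_l^2m_i.\tag{7}$$
For $l\ge0$, this follows from Lemma B.7(II) and the density bounds. For $-M<l<0$, we have $f\le f_l+\gamma/2\le f+\gamma$ on $\mathcal Y_i$, so $|R_{l,i}|\le\gamma\mathbf 1\{f\circ\phi_i\in I_E\}$. For $l=-M$, the residual is zero.

For $-M\le l<L$, let $Y_{l,i}$ be $(h_{l,i}-h_{l+1,i})(\tau_i)$ minus its mean. Each $h_{L,i}$ is constant, so
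$$(P-Q)(g_E\circ f)=\sum_{l=-M}^{L-1}\frac1n\sum_iY_{l,i}.\tag{8}$$

Set $v_{l,i}=\operatorname{Var}Y_{l,i}$ if $\|Y_{l,i}\|_\infty\le60\epsilon_l$, and $v_{l,i}=\|Y_{l,i}\|_\infty^2$ otherwise. If $i$ is good at both levels $l$ and $l+1$, then (6) places it in the first case, and (7) bounds its variance. For any other $i$, (6) gives
$$v_{l,i}\le C\sum_{l'\in\{l,l+1\}}|f-f_{l'}|_i^2\,\mathbf 1\{i\text{ bad at }l'\}.$$
Writing $B_l^*=B_l+B_{l+1}$ and using (5), we obtain a constant $C_1\ge60$ such that
$$\frac1n\sum_iv_{l,i}\le C_1\epsilon_l^2\big(\kappa^2B_l^*m+e^{-k_l/2}\big).\tag{9}$$

**Step 3: Union bound.** The family $(Y_{l,i})_i$ is determined by $f_l$, $f_{l+1}$ and the restriction of $g_E$ to $\epsilon_l\mathbb Z$. (For $l\le0$, this restriction determines $E$.) The restriction is specified by the number of points of $\gamma E$ in each of at most $4/\epsilon_l$ intervals $[a\epsilon_l,(a+1)\epsilon_l)$ with $a\in\mathbb Z$. Each number takes at most $1+\epsilon_l/\gamma\le e^{k_l}$ values. Thus, as $(f,E)$ varies, there are at most $\exp(C_2D^2k_l/\epsilon_l^2)$ distinct families at level $l$.

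For $0<\lambda_l\le1/(60\epsilon_l)$, we have $\mathbb Ee^{\lambda_lY_{l,i}}\le e^{\lambda_l^2v_{l,i}}$. In the first case of the definition of $v_{l,i}$, this follows from $e^z\le1+z+z^2$ for $|z|\le1$. In the second case it is Hoeffding's lemma.

Fix $x\ge1$ and put $H_l=(C_2+2)D^2k_lx/\epsilon_l^2$. Note that $v_{l,i}$ depends only on $Y_{l,i}$. For deterministic $\lambda_l$ as above, Chernoff's bound gives
$$\frac1n\sum_iY_{l,i}\le\frac{\lambda_l}{n}\sum_iv_{l,i}+\frac{H_l}{n\lambda_l}\quad\text{for all }l,f,E,\tag{10}$$
except with probability at most $\sum_le^{-x-k_l}\le e^{-x}$.

**Step 4: Absorbing the variance.** Let $\Gamma=\sum_{l=-M}^{L-1}\sqrt{k_lB_l^*}$ and $w_l=\sqrt{k_lB_l^*}/\Gamma$. Choose
$$\frac1{\lambda_l}=\frac{C_1\kappa^2B_l^*\epsilon_l^2}{\gamma w_l}+\epsilon_le^{-k_l/4}\sqrt{\frac n{H_l}}.$$
This is at least $60\epsilon_l$ because $\epsilon_l\ge\gamma$. By (9), the right side of (10) is at most
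$$w_l\gamma m+\frac{C\kappa^2D^2x}{n\gamma}\cdot\frac{k_lB_l^*}{w_l}+CD\sqrt{\frac{k_lx}{n}}\,e^{-k_l/4}.$$
Summing over $l$ in (8) yields
$$(P-Q)(g_E\circ f)-\gamma m\le Cx\Big(\frac{\kappa^2D^2\Gamma^2}{n\gamma}+\frac{De^{-k/5}}{\sqrt n}\Big).$$
By Lemma B.4, the right side bounds $T_{4\gamma}(P,Q)$ with probability at least $1-e^{-x}$.

Finally, $k_l$ is geometric on the negative levels and $k_{-M}\le2\max(k,\log n)$. Therefore
$$\Gamma\le C\sqrt{\log n}+C\sum_{l=0}^L\sqrt{(k+l)B_l}.$$
Since $x\ge1$ was arbitrary, the $\psi_1$ bound follows. $\square$

### B.4. Completion of the proofs

*Proof of Theorem 3.2.* In a bridge for $\mu$, exchange $(X,\tau)$ and $(X',\tau')$ according to an independent fair coin. The points remain independent with law $\mu$. The two times now have the same conditional density given $\phi$, with values in $[1/\kappa,\kappa]$.

Take $n$ independent copies of this bridge. Let $\widehat\mu_n$ and $\widehat\mu_n'$ be the empirical distributions of $(X_i)$ and $(X_i')$. They are independent, so convexity of $W_p^p$ gives
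$$\mathcal{KMS}_p(\widehat\mu_n,\mu)^p\le\mathbb E[Z\mid X_1,\dots,X_n],\qquad Z:=\mathcal{KMS}_p(\widehat\mu_n,\widehat\mu_n')^p.\tag{11}$$

Let $P$ and $P'$ be the empirical distributions of $(\phi_i(\tau_i))$ and $(\phi_i(\tau_i'))$. Let $Q$ be their common conditional mean given the curves. For any $f\in\mathbb B$, the quantile difference $a$ for $(\widehat\mu_n,\widehat\mu_n')$ and the quantile difference $b$ for $(P,P')$ satisfy $|a-b|\le2\eta$. Hence $|a|^p\le(4\eta)^{p-1}|a|+2^p|b|^p$, and
$$Z\le(4\eta)^{p-1}\mathcal{KMS}_1(\widehat\mu_n,\widehat\mu_n')+2^p\mathcal{MS}_p(P,P')^p.\tag{12}$$
By (3), the first term has $\psi_1$ norm at most $C_p\eta^{p-1}/\sqrt n$.

For $\gamma_0\in(0,1]$, put $\gamma_j=2^j\gamma_0$. All sums over $j$ below are restricted to $j\ge0$ with $\gamma_j\le1$. Lemma B.3 with $\rho=8\gamma_0$ gives
$$\mathcal{MS}_p(P,P')^p\le C_p\gamma_0^{p-1}\mathcal{MS}_1(P,P')+C_p\sum_j\gamma_j^{p-1}\big(T_{4\gamma_j}(P,Q)+T_{4\gamma_j}(P',Q)\big).\tag{13}$$
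Both $P$ and $P'$ are empirical distributions of i.i.d. samples from the same law. Thus (3) gives $\|\mathcal{MS}_1(P,P')\|_{\psi_1}\le C/\sqrt n$.

Choose $\gamma_0=n^{-s/(2s+2)}$ and write $\theta=(ps+1)/(2s+2)$, so that
$$\gamma_0^{p-1}n^{-1/2}=n^{-1}\gamma_0^{p-2-1/s}=n^{-\theta}.$$
For finite $s$, the squared sum in Proposition B.8 is at most $C_s\Lambda k\gamma^{-1/s}$. Apply the proposition conditionally on the curves, with $\gamma=\gamma_j$ and $k=2+5pj$. With $C=C_{p,s,\Lambda,\kappa}$, we get
$$\|\mathcal{MS}_p(P,P')^p\|_{\psi_1}\le C\Big[n^{-\theta}+\frac1n\sum_j(1+j)\gamma_j^{p-2-1/s}+\frac{\log n}{n}\sum_j\gamma_j^{p-2}\Big].$$
Each sum has at most $C\log(en)$ terms. We distinguish two cases.

- If $p<2+1/s$, the middle term is at most $Cn^{-\theta}$ by geometric decay. The last term is at most
$$Cn^{-\theta}\log^2(en)\max\{\gamma_0^{2+1/s-p},\gamma_0^{1/s}\}\le Cn^{-\theta}.$$
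- If $p\ge2+1/s$, then $\theta\ge1$ and the last term is at most $C\log(en)/n$. The middle term is at most $C\log^2(en)/n$ when $p=2+1/s$, and at most $C\log(en)/n$ otherwise.

Conditional expectation does not increase the $\psi_1$ norm. By (11) and (12), for every $n$,
$$\|\mathcal{KMS}_p(\widehat\mu_n,\mu)^p\|_{\psi_1}\le C_p\eta^{p-1}n^{-1/2}+C_{p,s,\Lambda,\kappa}\,r_{p,s}(n).\tag{14}$$

To obtain the stated dependence on $\alpha$, split the sample into $q=\lceil\log(2/\alpha)\rceil$ blocks whose sizes differ by at most one. Each block has between $\bar n/2$ and $2n/q$ points. Let $Z_1,\dots,Z_q$ be the $p$-th powers of their KMS distances to $\mu$. These are independent. By (14), their $\psi_1$ norms are at most
$$\beta=C_p\eta^{p-1}\bar n^{-1/2}+C_{p,s,\Lambda,\kappa}\,r_{p,s}(\bar n),$$
after enlarging the constants. Convexity gives $\mathcal{KMS}_p(\widehat\mu_n,\mu)^p\le\frac2q\sum_iZ_i$, and
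$$\mathbb P\Big\{\sum_iZ_i>2q\beta\Big\}\le2^qe^{-2q}\le\alpha/2.$$
This proves (I). Part (II) follows from the triangle inequality and a union bound. $\square$

*Proof of Corollary 3.4.* For (I), fix $\eta\in(0,1]$ and put $\rho=\eta/3$. Choose a maximal $\rho$-separated set $\{y_a\}$ in the compact connected set $\Phi(S)$. Its Voronoi cells have radius at most $\rho$. Each has positive $\Phi_\#\mu$-mass, because it contains a relative neighborhood of its center.

The graph joining centers at distance at most $2\rho$ is connected, since otherwise the closed balls of radius $\rho$ would disconnect $\Phi(S)$. Choose a walk $a_0,\dots,a_N$ in which every vertex occurs among $a_0,\dots,a_{N-1}$, allowing repeated vertices. Let $\phi$ be piecewise linear with $\phi(i/N)=y_{a_i}$.

If $\Phi(X)$ lies in cell $a$, draw $\tau$ uniformly from the union of the intervals $[i/N,(i+1)/N]$ with $i<N$ and $a_i=a$. Then $\|\Phi(X)-\phi(\tau)\|\le3\rho$, and $\tau$ has a positive piecewise constant density. Taking an independent copy $(X',\tau')$ shows that $\mu\in\mathcal P(1,\Lambda,\kappa,\eta)$ for some $\Lambda,\kappa$. Since $r_{p,1}(n)=o(n^{-1/2})$ for $p>1$, (14) gives
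$$\limsup_n\sqrt n\,\mathbb E\,\mathcal{KMS}_p(\widehat\mu_n,\mu)^p\le C_p\eta^{p-1}.$$
Let $\eta\to0$ and apply Jensen's inequality.

For (II), split $S$ into disjoint nonempty compact sets $S_1,S_2$. Both have positive mass. By density, some $f\in\mathcal H$ satisfies $f\le0$ on $S_1$ and $f\ge1$ on $S_2$. Hence
$$\mathcal{KMS}_p(\widehat\mu_n,\mu)^p\ge\|f\|^{-p}|\widehat\mu_n(S_1)-\mu(S_1)|,$$
and the central limit theorem completes the proof. $\square$

## Appendix C. Proof of Theorem 3.3

The classes increase with $\eta$, so it suffices to construct a distribution for each of the three terms.

**The term $\eta^{p-1}/\sqrt n$.** If $\eta=0$, this term either vanishes or equals the second term. For $\eta>0$, put $N=\lceil1/\eta\rceil+1$ and let $\mu$ be uniform on $\{1/N,\dots,1\}$. A bridge is given by $\phi(t)=t$, independent uniform times, $X=\lceil N\tau\rceil/N$ and $X'=\lceil N\tau'\rceil/N$.

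Every nonzero displacement is at least $1/N\ge\eta/3$. Thus $W_p^p\ge(\eta/3)^{p-1}W_1$, and $W_1$ is at least the error of the sample mean. Since $\operatorname{Var}X\ge1/16$, the Berry–Esseen theorem shows that this error exceeds $c/\sqrt n$ with probability at least $1/2$ for large $n$, uniformly in $\eta$.

**The term $n^{-(ps+1)/(2s+2)}$.** Fix a $C^\infty$ function $\chi$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and is strictly increasing between. For a large constant $M=M_s$ chosen below, put
$$d=\lceil Mn^{s/(s+1)}\rceil,\qquad\epsilon=\frac1{2\sqrt d},\qquad w=\epsilon^{1/s}.$$
For large $n$ we have $d\le n$ and $w\le1/4$. In $\mathbb R^{d+1}$, with standard basis $e_0,\dots,e_d$, define
$$a_j(t)=\tfrac12\chi(4t-1)\,e_j+\epsilon\,\chi\Big(\frac{t-1/2}{w}\Big)e_0,\qquad1\le j\le d.$$
Let $\mu$ be the law of $a_J(U)$, where $J$ is uniform on $\{1,\dots,d\}$ and $U$ is an independent uniform variable on $[0,1]$.

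With an independent copy $J'$ of $J$, set
$$\phi(t)=a_J(1-2t)+a_{J'}(2t-1).$$
At most one summand is nonzero at any time, so $\|\phi(t)\|\le1$. Because $\epsilon w^{-s}=1$, this curve is $(s,\Lambda_s)$-smooth. Take $\tau$ and $\tau'$ uniform on $[0,1/2]$ and $[1/2,1]$, independently of each other and of $J,J'$. Then $\phi(\tau)$ and $\phi(\tau')$ are independent with law $\mu$, so $\mu\in\mathcal P(s,\Lambda_s,1,0)$.

The endpoint $z_j=a_j(1)$ has mass $\pi=(1/2-w)/d\in[\frac1{4d},\frac1{2d}]$. Put
$$S=\{j:\widehat\mu_n\{z_j\}>\pi\},\qquad Z=\sum_j(\widehat\mu_n\{z_j\}-\pi)_+.$$
A centered binomial variable $Y$ with variance $v\ge1/8$ satisfies $\mathbb EY^4\le3v^2+v$. Hölder's inequality then gives $\mathbb EY_+=\frac12\mathbb E|Y|\ge c\sqrt v$. Therefore $\mathbb EZ\ge c_0\sqrt{d/n}$ for a universal $c_0>0$.

Changing one sample changes $Z$ by at most $1/n$, so $\operatorname{Var}Z\le1/n$. Hence $Z\ge\frac{c_0}2\sqrt{d/n}$ with probability tending to one. On the other hand,
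$$w\sqrt{n/d}\le\sqrt n\,d^{-(s+1)/(2s)}\le M^{-(s+1)/(2s)},$$
and we choose $M$ to make this at most $c_0/4$.

Consider $f=e_0+d^{-1/2}\sum_{j\in S}e_j$. It has norm at most $\sqrt2$, and
$$f(a_j(t))=\epsilon\Big[\chi\Big(\frac{t-1/2}{w}\Big)+\mathbf 1\{j\in S\}\chi(4t-1)\Big].$$
Consequently,
$$\mu(f>\epsilon)\le\pi\,\#S+w,\qquad\widehat\mu_n(f=2\epsilon)\ge\pi\,\#S+Z.$$
Every coupling of the two projections moves mass at least $Z-w$ over distance at least $\epsilon$. With probability tending to one,
$$\mathcal{KMS}_p(\widehat\mu_n,\mu)^p\ge(\epsilon/\sqrt2)^p\,\frac{c_0}4\sqrt{d/n}\ge c_{p,s}\,n^{-\frac{ps+1}{2s+2}}.$$

**The term $\log n/n$.** Use the same construction without the $e_0$ component, with $d=\lceil4n/\log n\rceil$. The number of indices $j$ that are never sampled has mean
$$d(1-1/d)^n\ge de^{-2n/d}\ge d/\sqrt n\to\infty.$$
Its variance is at most its mean, because the indicators are negatively correlated. Thus some $j$ is missed with probability tending to one. The projection onto $e_j$ then vanishes on the sample, but equals $1/2$ on a set of $\mu$-mass $1/(2d)$. This gives the lower bound $2^{-p}/(2d)$. $\square$

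## Appendix D. Proof of Theorems 3.5 and 3.6

*Proof of Theorem 3.5.* Use the notation of Appendix B.4. Since $\eta=0$, we have $Z=\mathcal{MS}_p(P,P')^p$. Put
$$\mathcal L=\log(2en/\alpha),\qquad\bar\Lambda=\Lambda\sqrt{2\mathcal L},\qquad\mathcal E=\{\max\nolimits_iV(\phi_i)\le\bar\Lambda\}.$$
Then $\mathbb P(\mathcal E^c)\le ne^{1-2\mathcal L}\le\alpha/(4n)$.

Take $\gamma_0=n^{-1/2}$. On $\mathcal E$, apply Proposition B.8 conditionally on the curves, with $s=\infty$, smoothness parameter $\bar\Lambda$ and $k=5\log(en)$. For $\gamma\ge\gamma_0$ there are at most $C\mathcal L$ nonnegative levels, and
$$k+l\le C\mathcal L,\qquad B_l\le C\bar\Lambda\mathcal L^2,\qquad D^2\le\bar\Lambda.$$
It follows that
$$\|T_{4\gamma_j}(P,Q)\mathbf 1_{\mathcal E}\|_{\psi_1}\le\frac{C\kappa^2\bar\Lambda^2\mathcal L^5}{n\gamma_j}\le\frac{C\kappa^2\Lambda^2\mathcal L^6}{n\gamma_j},$$
and likewise for $P'$. Since $n^{-1}\sum_j\gamma_j^{p-2}\le C\mathcal Ln^{-\min(p,2)/2}$, inequalities (3) and (13) give
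$$\|Z\mathbf 1_{\mathcal E}\|_{\psi_1}\le\beta:=C_p\kappa^2\Lambda^2\mathcal L^7n^{-\min(p,2)/2}.$$
By (11),
$$\mathcal{KMS}_p(\widehat\mu_n,\mu)^p\le\mathbb E[Z\mathbf 1_{\mathcal E}\mid X_1,\dots,X_n]+2^p\,\mathbb P(\mathcal E^c\mid X_1,\dots,X_n).$$
The first term exceeds $\beta\log(4/\alpha)$ with probability at most $\alpha/2$. By Markov's inequality, the second exceeds $2^p/n$ with probability at most $\alpha/4$. $\square$

*Proof of Theorem 3.6.* Draw an $n\times n$ array of independent points from $\Phi_\#\mu$, and let $Q$ be its empirical distribution. Select one entry uniformly and independently from each row, and let $P$ be the empirical distribution of the selected points. Then $P$ has the law of $\Phi_\#\widehat\mu_n$, and its conditional mean given the array is $Q$. Put $\delta=\mathcal{MS}_1(Q,\Phi_\#\mu)$. By (3),
$$\|\delta\|_{\psi_1}\le C/n,\qquad\|\mathcal{MS}_1(P,Q)\|_{\psi_1}\le C/\sqrt n.$$

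Condition on the array and fix $\gamma\in(0,1]$. Apply Lemma B.5 in the span of the array, with $\mathcal Y_i$ the $i$-th row and $D=C\sqrt{\log(en)}$. This gives a net $\mathcal N$ as in Lemma B.4. The number of pairs $(f,E)$ with $f\in\mathcal N$ is at most $\exp(C\gamma^{-2}\log(en))$.

Fix such a pair and put $m=Q(f\in I_E)$. With $\chi$ as in Appendix C, define
$$\bar g(y)=\gamma\sum_{j\in E}\chi(y/\gamma-j+1).$$
Then
$$0\le\bar g\le3,\qquad|\bar g-g_E|\le\gamma\mathbf 1_{I_E},\qquad|\bar g'|\le C\mathbf 1_{I_E},\qquad|\bar g''|\le C/\gamma.$$
For $c\in[0,3]$, the function $(\bar g-c)^2$ is $C$-Lipschitz. The function $(\bar g')^2$ is $C/\gamma$-Lipschitz. Kantorovich duality and (2) therefore give
$$\operatorname{Var}_Q(\bar g\circ f)\le\Lambda^2\mathbb E_\mu[\bar g'(f)^2]+C\delta\le C\Lambda^2(m+\delta/\gamma).$$
Hence, for some universal $C_1\ge3$,
$$\operatorname{Var}_Q(g_E\circ f)\le2\gamma^2m+2\operatorname{Var}_Q(\bar g\circ f)\le C_1\Lambda^2(m+\delta/\gamma).$$

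The average of the variances within rows is at most the variance under $Q$. Apply Chernoff's bound as in (10), with $\lambda=\gamma/(C_1\Lambda^2)\le1/3$. For $x\ge1$, with conditional probability at least $1-e^{-x}$, all pairs satisfy
$$(P-Q)(g_E\circ f)\le\gamma m+\delta+\frac{C\Lambda^2x\log(en)}{n\gamma^3}.$$
Lemma B.4 now gives $\|T_{4\gamma}(P,Q)\|_{\psi_1}\le C\Lambda^2\log(en)/(n\gamma^3)$.

Apply Lemma B.3 with $\rho=4\gamma_0$, where $\gamma_0=n^{-1/6}$. Using also $\mathcal{MS}_p(Q,\Phi_\#\mu)^p\le2^{p-1}\delta$, we obtain
$$\|\mathcal{KMS}_p(\widehat\mu_n,\mu)^p\|_{\psi_1}\le C_p\Big[\frac1n+\frac{\gamma_0^{p-1}}{\sqrt n}+\frac{\Lambda^2\log(en)}n\sum_j\gamma_j^{p-4}\Big]\le C_p\Lambda^2\log(en)\,r_{p,1/2}(n).$$
The block argument following (14) proves the upper bound.

For optimality, consider the last two constructions of Appendix C with $s=1/2$. Both satisfy $\int_0^1\|\phi'\|^2\le C$, because the $e_0$ component contributes at most $C\epsilon^2/w=C$. In both, $\phi$ evaluated at an independent uniform time has law $\mu$. With $u=f\circ\phi$, the Cauchy–Schwarz inequality gives
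$$2\operatorname{Var}_\mu(g\circ f)=\mathbb E\big[g(u(\tau))-g(u(\tau'))\big]^2\le\mathbb E\Big[\int_0^1g'(u)^2\int_0^1(u')^2\Big]\le C\,\mathbb E_\mu[g'(f)^2].$$
This is (2) with a universal constant. $\square$

## Appendix E. Proof of Corollaries 4.1 and 4.2

For a translation-invariant kernel with spectral measure $\varpi$, the map $\Phi(x)\mapsto e^{i\langle\cdot,x\rangle}$ extends to a real-linear isometry from $\mathcal H$ into $L^2(\varpi;\mathbb C)$. We compute derivatives of curves in this space.

For the Gaussian kernel, $\varpi=\mathcal N(0,\sigma^{-2}I)$. The feature map then extends to an entire function on $\mathbb C^d$ with norm $\exp(\|\operatorname{Im}z\|^2/\sigma^2)$. Suppose that $\omega$ is entire, real on $\mathbb R$, and satisfies $\|\operatorname{Im}\omega(z)\|\le\sigma$ whenever $|\operatorname{Im}z|\le\rho$, where $\rho\le1$. Cauchy's estimate bounds the $j$-th derivative of $\Phi\circ\omega$ by $e\,j!\,\rho^{-j}$. Thus
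$$\Phi\circ\omega\text{ is }(\infty,e/\rho)\text{-smooth}.\tag{15}$$

*Proof of Corollary 4.1.* For (I), use the bridge in Example 2.4 and put $W^2=\|Z\|^2+\|Z'\|^2$. Then $\|\operatorname{Im}\omega(t+iy)\|\le W\sinh(2\pi|y|)$, so (15) applies with $1/\rho=4\pi(1+W/\sigma)$. The least admissible $V(\phi)$ is therefore at most $4\pi e(1+W/\sigma)$. Since
$$\mathbb E\exp\big(W^2/(8\operatorname{Trace}\Sigma)\big)\le\sqrt2,$$
we have $\mu\in\mathcal P_\infty(CR,1)$. The displayed bound in (I) follows from Theorem 3.5.

For (II), constants may depend on $\mu$, $\sigma$ and $p$. The bound $cn^{-1/2}$ follows by comparing the sample and population means of a fixed nonconstant $f\in\mathbb B$.

For the other bound, write $B(x,r)$ for a Euclidean ball. For large $n$, continuity gives a point $x_0$ with $\mu(B(x_0,\sigma))=1/(2n)$. The Gaussian tail forces $\|x_0\|\le C\sqrt{\log n}$, and hence $\mu(B(x_0,\sigma/2))\ge n^{-C}$. The function $r\mapsto\mu(B(x_0,r))$ is log-concave [6], so
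$$\mu\Big(B\Big(x_0,\sigma-\frac{\sigma}{2\log n}\Big)\Big)\ge(2n)^{-1+1/\log n}\,n^{-C/\log n}\ge c/n.$$
On this smaller ball, the unit-norm function $f=K(x_0,\cdot)$ is at least $e^{-1/2}+c/\log n$. With probability at least $1/2$, no sample lies in $B(x_0,\sigma)$, and then $f\le e^{-1/2}$ on the sample. On that event,
$$\mathcal{KMS}_p(\widehat\mu_n,\mu)^p\ge c\,n^{-1}(\log n)^{-p}.$$

For (III), a log-concave measure satisfies $\operatorname{Var}_\mu h\le C\operatorname{Trace}(\Sigma)\,\mathbb E_\mu\|\nabla h\|^2$ for all smooth $h$ [3, 11]. Every $f\in\mathbb B$ is $1/\sigma$-Lipschitz, because $\|\Phi(x)-\Phi(y)\|\le\|x-y\|/\sigma$. Taking $h=g\circ f$ gives (2). $\square$

*Proof of Corollary 4.2.* By Remark 2.5, we may assume that $\mu$ is uniform. Draw $X,X'$ independently, and let $\omega:[0,1]\to\mathbb R^d$ affinely parametrize the chord through them, with an independent random orientation. Define $\tau,\tau'$ by $X=\omega(\tau)$ and $X'=\omega(\tau')$.

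By the affine Blaschke–Petkantschin formula [18, Section 7.2], the joint density of $(\tau,\tau')$ given $\omega$ is proportional to $|t-t'|^{d-1}$. Each marginal density is therefore
$$\tfrac{d+1}2\big(t^d+(1-t)^d\big)\in[2^{-d},2^d].$$
Thus $\phi=\Phi\circ\omega$ gives a $(0,2^d)$-bridge. The chord lengths are bounded, so (15) proves (I).

For the Matérn kernel of order $s$, the spectral density is proportional to $(a^2+\|\xi\|^2)^{-s-d/2}$ for some $a>0$. Put $N=\lfloor s\rfloor$, so that $N<s<N+1$. Then
$$\|\phi^{(N)}(t)-\phi^{(N)}(t')\|^2\le C\int\|\xi\|^{2N}\min\{1,\|\xi\|^2|t-t'|^2\}\,\mathrm d\varpi(\xi)\le C|t-t'|^{2(s-N)},$$
where $C$ depends on the kernel and the convex body but not on the chord. This proves (II). $\square$
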